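# Can the Learnability of Out-of-Distribution Detection Be Characterized?

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detection asks a model trained only on in-distribution (ID) data to recognize inputs that come from elsewhere. Fang et al. built a PAC theory for this task and left open its central question: find a necessary and sufficient condition for learnability that covers every domain space. We show that no dimension and no minimax criterion over priors can do this. Fix any hypothesis space on $\mathbb R^d$, $d\ge2$, that contains the halfspaces, such as any ReLU network.

First, we construct a realizable domain space in which every prior admits error $2^{-n}$ from $n$ samples, while no Borel algorithm beats guessing in the worst case. Second, we prove that learnability by Borel algorithms is $\mathbf\Sigma^1_2$-complete. It is therefore as complex as its own definition and admits no complete system of obstructions. Third, we show that analytic selection rules do not restore a simple criterion, and that with arbitrary maps learnability is independent of ZFC already for half-planes. The completeness theorem also holds for the classical problem of uniformly consistent hypothesis testing.

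## 1 Introduction

Supervised learning has a complete theory of when it is possible: a binary class is learnable exactly when its VC dimension is finite. OOD detection is harder, because the inputs to be rejected never appear in training. Its learnability depends on both the hypothesis space and the *domain space*, the set of pairs of ID and OOD distributions that may occur.

Fang et al. [1, 2] characterized learnability in several particular domain spaces. They named the general characterization as the main question left open. They also conjectured an answer for hypothesis spaces that are learnable with supervision, namely their *compatibility condition*.

A counterexample to that conjecture would not close the question, since the right condition could be more refined. It might be a scale-sensitive dimension, or the absence of some infinite configuration. There is also a very general candidate. The methods of Le Cam, Fano and Assouad, and all shattering arguments, prove lower bounds by exhibiting a hard prior. One would thus expect learnability to mean that no prior is hard. We ask:

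> *Is there any condition of these kinds that is necessary and sufficient for the learnability of OOD detection in every domain space?*

**Main Results.** The answer is no. Theorem 1 gives an explicit domain space, realizable by a single neuron, in which every prior is easy and worst-case detection is impossible. Theorem 2, our main result, rules out every repair in terms of obstructions. In [1] an algorithm is simply a map, so we treat three readings of that word.

| Algorithms allowed | Hypothesis space | Learnability |
|---|---|---|
| Borel | any containing the halfspaces | $\mathbf\Sigma^1_2$-complete (Theorem 2) |
| Any class between Borel and tame | any containing the halfspaces | not $\mathbf\Delta^1_2$ (Theorem 3) |
| Arbitrary maps | half-planes | independent of ZFC (Theorem 4) |

The terms are defined in Section 2. Tame algorithms include those obtained from analytic measurable selection, and $\mathbf\Delta^1_2$ contains all the candidates above. Theorems 1–3 are proved in ZFC, and their lower bounds cover randomized and improper algorithms.

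**Implications and Impacts of Theory.** First, a characterization by dimensions or priors must restrict the domain space, for instance to one with densities. Second, model capacity does not remove the difficulty: one construction works for a single neuron and for all Borel classifiers. Third, priors are an incomplete method for proving impossibility, both in OOD detection and in hypothesis testing (Theorem 5).

## 2 Learning Setups

**Domains and Hypothesis Spaces.** Let $\mathcal X=\mathbb R^d$ with $d\ge2$. A *domain* is a pair $(P,Q)$ of Borel probability measures on $\mathcal X$, the ID and the OOD distribution. It stands for all mixtures of $P$ and $Q$, so our domain spaces $\mathscr D$ are prior-unknown in the sense of [1].

A hypothesis is a Borel function that accepts or rejects each point. Its risks are $R^{\rm in}(h)=P(h\text{ rejects})$ and $R^{\rm out}(h)=Q(h\text{ accepts})$. We use one ID class and the zero-one loss. More classes and the other losses of [1] change only constants.

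**Assumption 1.** For every halfspace, $\mathcal H$ contains a hypothesis that rejects its interior and accepts the interior of its complement.

All our domain spaces are *realizable*: each domain has some $h\in\mathcal H$ with both risks zero. They are also *separate*: $P$ and $Q$ have disjoint supports. Finally, $P$ always determines $Q$, so the compatibility condition of [1] holds.

**Learnability.** The *detector* of a possibly randomized algorithm is the probability $\psi(S,x)$ that it accepts $x$ after training on $S$. Its error with $n$ samples is

$$
{\rm err}_n(\psi;P,Q)=\int(1-\psi)\,dP^{n+1}+\int\psi\,d(P^n\otimes Q),
$$

which is the expectation of $R^{\rm in}+R^{\rm out}$. Let ${\rm err}_n(\psi;\mathscr D)$ be the supremum over $\mathscr D$. Guessing has error $1$. For realizable spaces, the definition in [1] takes the following form.

**Definition 1 (Learnability).** OOD detection is *learnable* in $\mathscr D$ for $\mathcal H$ if some algorithm with outputs in $\mathcal H$ has ${\rm err}_n(\psi;\mathscr D)\to0$.

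**Classes of Algorithms.** An algorithm is *Borel* if its detector is Borel. It is *analytically measurable* if its detector is measurable for the $\sigma$-algebra generated by the analytic sets, that is, by the projections of Borel sets. Some of our lower bounds cover a still wider class.

**Definition 2 (Tame Algorithms).** A $\sigma$-ideal $\mathcal J$ of Borel sets is *ccc* if every disjoint family of Borel sets outside $\mathcal J$ is countable. A real function is *tame* if, for every ccc $\sigma$-ideal $\mathcal J$, it equals a Borel function off some member of $\mathcal J$. An algorithm is tame if its detector is.

Tame functions are universally measurable, because null ideals are ccc. A tame function composed with a Borel map is tame, because ccc ideals push forward. Analytically measurable functions are tame by the Szpilrajn–Marczewski theorem [3, 29.13].

**Conditions.** Let $\mathbb N=\{0,1,\dots\}$ and $\mathcal N=\mathbb N^{\mathbb N}$. A set is $\mathbf\Sigma^1_2$ if it has the form

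$$
\{a:\exists\xi\ \forall\zeta\ \ (a,\xi,\zeta)\in B\},
$$

where $B$ is Borel and $\xi,\zeta$ range over Polish spaces. Complements of such sets are $\mathbf\Pi^1_2$, and sets of both types are $\mathbf\Delta^1_2$. The $\mathbf\Delta^1_2$ sets form a $\sigma$-algebra containing the analytic sets, and some $\mathbf\Sigma^1_2$ sets are not $\mathbf\Pi^1_2$ [3, §37].

**Definition 3 (Complexity of a Condition).** A family $(\mathscr D_a)_{a\in\mathcal N}$ of domain spaces is *Borel* if $\{(a,P,Q):(P,Q)\in\mathscr D_a\}$ is Borel. A condition on domain spaces is of class $\Gamma$ if, along every Borel family, the indices satisfying it form a set in $\Gamma$.

For example, a shattering dimension is infinite when there are countably many domains in $\mathscr D$, points and parameters that stand in some Borel relation. This is an analytic condition. So is the existence of a sequence of priors with Bayes error bounded away from zero. Every countable Boolean combination of such statements is $\mathbf\Delta^1_2$.

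More generally, a condition is $\mathbf\Pi^1_2$ if it says that *no obstruction exists*. Here an obstruction is any countably described object, and checking it may involve a universal quantifier over all domains or all priors.

## 3 Learning in Hinted Spaces

We start from a familiar hard problem. Among $N$ clusters, one is OOD and the others are ID. With far fewer than $N$ samples, the missing cluster cannot be found. We then let every data point carry a hint about it.

Let $W=\{0,1\}^{\mathbb N\times\mathbb N}$. A law $\lambda$ on $W$ is *quiet* if

$$
\lambda\big(w(j,k)=1\big)\le2^{-j}\qquad\text{for all }j,k.
$$

It is *loud* if there is $y\in\mathcal N$ such that

$$
\lambda\big(w(j,k)=1\big)\ge\tfrac12\qquad\text{for all }j\text{ and all }k\ge y(j).
$$

The least such $y$ is its *delay*, a Borel function of $\lambda$.

**Definition 4 (Hints).** A *hint for* $i\in[N]$ is a law $R$ on $W^N$ whose $i$-th marginal is loud and whose other marginals are quiet. Its delay is that of the loud marginal.

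Fix pairwise disjoint closed arcs $\Gamma_{N,i}$ of positive length on a circle in $\mathcal X$, for $N\ge2$ and $i\in[N]$. Fix Borel isomorphisms $\gamma_{N,i}:\mathcal N\times W^N\to\Gamma_{N,i}$. Given a *tag* $r\in\mathcal N$ and a hint $R$ for $i$, draw $w\sim R$ and, independently, $V$ uniformly from $[N]\setminus\{i\}$. Set

$$
P=\text{law of }\gamma_{N,V}(r,w),\qquad Q=\text{law of }\gamma_{N,i}(r,w).
$$

The *hinted space* $\mathscr D^*$ consists of all these domains, and $\mathscr D^*_r$ consists of those with tag $r$.

The law $P$ determines $(N,i,r,R)$. Hence $\mathscr D^*$ is an injective Borel image of a Borel set, and so is Borel [3, 15.1]. A hyperplane strictly separates $\Gamma_{N,i}$ from the other $N-1$ arcs with the same $N$. Thus $\mathscr D^*$ is separate, and it is realizable under Assumption 1.

A hint can be read by anyone who bounds its delay infinitely often.

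**Lemma 1 (Decoding).** *Suppose Assumption 1 holds, and let $r\mapsto z_r\in\mathcal N$ be a Borel map. There is a deterministic Borel algorithm with outputs in $\mathcal H$ whose error is at most $2^{-n}$ on every domain of $\mathscr D^*$ whose tag $r$ and delay $y$ satisfy $z_r(j)\ge y(j)$ for infinitely many $j$. The same holds with "analytically measurable" in place of "Borel".*

Without such a bound, a hint is useless. This is our main technical result.

**Lemma 2 (Masking).** *Let $\varepsilon>0$, and let $\Phi$ be a finite set of tame functions $(W^N)^n\to[0,1]$. There are hints $R_1,\dots,R_N$ for $1,\dots,N$ such that*

$$
\Big|\int\varphi\,dR_i^n-\int\varphi\,dR_{i'}^n\Big|\le\varepsilon\qquad\text{for all }\varphi\in\Phi\text{ and }i,i'\in[N].
$$

The difficulty is that a detector can use some samples to decide where to look in the others. The proof turns a quiet law into a loud one by doubling the allowed probabilities infinitely many times. A doubling amounts to conditioning each sample on an event of probability $1/2$, so it multiplies $L^1$ errors by at most $2^n$. Before each doubling, a Baire category argument makes these errors as small as we wish.

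**Theorem 1 (Priors Do Not Characterize Learnability).** *Under Assumption 1:*

1. *For every Borel prior on $\mathscr D^*$, some deterministic Borel algorithm with outputs in $\mathcal H$ has error at most $2^{-n}$ on almost every domain.*
2. *For every tag $r$, every $n$ and every tame detector $\psi$, we have ${\rm err}_n(\psi;\mathscr D^*_r)\ge1$.*

In particular, every countable subspace of $\mathscr D^*$ is learnable at the rate $2^{-n}$.

## 4 Impossibility Theorems for Characterization

Theorem 1 leaves open the possibility that some other kind of obstruction accounts for all failures. The next theorem excludes it.

**Theorem 2 (Impossibility Theorem for Borel Algorithms).** *For every $\mathbf\Sigma^1_2$ set $L\subseteq\mathcal N$ there is a Borel family $(\mathscr D_a)$ of subspaces of $\mathscr D^*$ such that, for every $\mathcal H$ satisfying Assumption 1:*

1. *If $a\in L$, some deterministic Borel algorithm with outputs in $\mathcal H$ has error at most $2^{-n}$ on $\mathscr D_a$ for all $n$.*
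2. *If $a\notin L$, every Borel detector has error at least $1$ on $\mathscr D_a$ for all $n$.*

Taking $L$ to be $\mathbf\Sigma^1_2$-complete, we obtain a family whose learnable members form a $\mathbf\Sigma^1_2$-complete set. Such a set is not $\mathbf\Pi^1_2$.

**Corollary 1.** *Under Assumption 1, no $\mathbf\Pi^1_2$ condition is necessary and sufficient for learnability by Borel algorithms. This remains true among separate, realizable and compatible domain spaces.*

For Borel detectors, the statement "there is a detector that succeeds on all domains" is itself $\mathbf\Sigma^1_2$, by the coding in Lemma 4 below. So the definition of learnability cannot be simplified in its quantifier complexity.

The exact complexity depends on the class of algorithms, but the failure of dimensions and priors does not.

**Theorem 3 (Impossibility Theorem for Tame Algorithms).** *There is a Borel family of subspaces of $\mathscr D^*$ with the following property. Let $\mathcal H$ satisfy Assumption 1, and let $\mathbb A$ be any class of tame algorithms that contains the Borel ones. Then the set of indices at which OOD detection is learnable by an algorithm in $\mathbb A$ is not $\mathbf\Delta^1_2$. If $\mathbb A$ contains the analytically measurable algorithms, this set is $\mathbf\Pi^1_2$-hard.*

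Finally, we allow arbitrary maps and measure their error by outer expectation. Define a space $\mathscr D^\#$ in the plane with two kinds of domains:

- $P$ is the average of the uniform laws on finitely many vertical segments $\{v_l\}\times[0,1]$ of the unit square, and $Q$ is the point mass at $(-1,\frac12)$.
- $P$ is such an average over horizontal segments $[0,1]\times\{u_l\}$, and $Q$ is the point mass at $(2,\frac12)$.

This is a far-OOD space in the sense of [1]. Let ${\rm non}$ be the least cardinality of a set that is not Lebesgue null. Let ${\rm cov}$ be the least number of null sets that cover $[0,1]$.

**Theorem 4 (Impossibility Theorem for Arbitrary Maps).** *Let $\mathcal H$ consist of the hypotheses that reject a half-plane.*

1. *Under the continuum hypothesis, $\mathscr D^\#$ is learnable with one sample and zero error.*
2. *If ${\rm non}<{\rm cov}$, every algorithm, even a randomized one, has error at least $1/3$ on $\mathscr D^\#$ for all $n$.*

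Both hypotheses can be forced, the second by adding random reals [4]. Forcing does not change $\Sigma^1_2$ or $\Pi^1_2$ statements, by Shoenfield's absoluteness theorem. Hence ZFC, if consistent, proves no characterization of either form for arbitrary maps.

## 5 Connecting Theory to Standard Models

**Neural Networks.** One ReLU unit per layer can carry $\max\{0,\langle u,x\rangle+b\}$ to the output. Thresholding this value at a positive level gives any halfspace. The argmax rule, the softmax scores and the energy score can each implement that threshold. Therefore all the fully connected and score-based spaces of [1] satisfy Assumption 1, whatever their width and depth.

**AUROC.** Given a scoring algorithm, accept $x$ when it scores higher than one extra ID sample, breaking ties at random. This detector has error $\frac32-{\rm AUROC}$. Hence, in the negative cases of Theorems 1 and 2, the worst-case expected AUROC is at most $1/2$.

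**Hypothesis Testing.** The same phenomenon occurs in the older problem of deciding when two families of distributions admit uniformly consistent tests [5, 6].

**Theorem 5.** *There is a Borel set $\mathscr P$ of laws on $[0,1]$ such that, for every $\mathbf\Sigma^1_2$ set $L$, some Borel family $(\mathscr P_a)$ of alternatives satisfies the following.*

1. *If $a\in L$, there are Borel tests of $\mathscr P$ against $\mathscr P_a$ with level $0$ and power at least $1-2^{-n}$.*
2. *If $a\notin L$, the two worst-case error probabilities of every Borel test sum to at least $1$, for all $n$.*

## 6 Discussion

**Understanding When a Characterization Exists.** Suppose all distributions in $\mathscr D$ have densities with respect to one $\sigma$-finite measure. Randomized detectors then form a weak-star compact convex set. As in the Kraft–Le Cam theorem [5], their minimax error equals the supremum of the Bayes errors. So for unrestricted detectors, the failure in Theorem 1 requires an undominated space. Our results concern the general question of [1], and make no claim that any benchmark is hard.

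**Understanding What Is Not Excluded.** A criterion may still assert the existence of suitable measurable functions, as in [6]. It may also quantify over objects with no countable description, such as finitely additive measures [7]. Theorems 2 and 5 explain why fully general criteria take these forms.

**Understanding Universal Measurability.** Tameness cannot be replaced by universal measurability in Theorem 1. Under the continuum hypothesis there is a medial limit, which is a universally measurable generalized limit that commutes with integration [8]. Applying it to each row of $w$ decodes every hint. We do not settle the question for the class of exactly the universally measurable algorithms.

## 7 Related Work

**OOD Detection Theory.** Fang et al. [1, 2] introduced the framework. Garov and Chaudhuri [9] showed that realizability by a class of VC dimension one does not imply learnability, and studied non-uniform learning. Ben-David et al. [10] characterized randomized proper positive-only learning, in which all realizable domains are allowed. Lee et al. [11] studied a smoothed version. None of these works characterizes learnability in arbitrary domain spaces.

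**Limits of Characterization.** Ben-David et al. [12] showed that a learning problem can be independent of ZFC. Ben-David, Mansouri and Mehrotra [13] proved this for deterministic proper positive-only learning. Theorem 4 is a result of that type for half-planes and randomized learners. Its ingredients are Sierpiński's set and a strong Fubini argument in the style of Friedman and Freiling [14, 15].

Hart [16] observed that the learner in [12] cannot be Borel. Theorem 2 concerns Borel learners and uses no extra axiom. Lechner and Ben-David [17] and Hanneke et al. [18] exclude particular formats of dimensions in other models, whereas Theorem 2 excludes an entire level of the projective hierarchy.

**Descriptive Set Theory.** Blackwell [19] proved that no Borel function recovers a limit in probability from one sample path. The gap between priors and Borel rules goes back to that result. Lemma 2 obtains such a gap for any number of samples, and for laws that can be decoded from a bound holding only infinitely often. Our reduction needs both features.

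Todorčević and Vidnyánszky [20] proved $\mathbf\Sigma^1_2$-completeness for Borel graph coloring. We take from them the use of non-dominating sets and the diagonal method. Lemma 5 is a version of their argument, proved here in the form we need.

## 8 Conclusions and Future Works

The general characterization problem for OOD detection has a negative answer in terms of dimensions and priors. For Borel algorithms and any ReLU architecture, no system of countably described obstructions suffices, even when the only two possibilities are exponential convergence and guessing. Two questions remain: the exact complexity for tame algorithms, and the case of universally measurable ones.

## Appendix A. Proof of Lemma 1

For $z\in\mathcal N$, let

$$
E_z=\{w\in W:w(j,z(j))=1\text{ for infinitely many }j\}.
$$

A quiet law gives $E_z$ probability $0$, by the Borel–Cantelli lemma. Suppose a loud law has delay $y$ with $y(j)\le z(j)$ infinitely often. Then it gives $E_z$ probability at least $1/2$, by the reverse Fatou lemma.

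Choose $h_{N,i}\in\mathcal H$ that rejects $\Gamma_{N,i}$ and accepts $\Gamma_{N,i'}$ for all $i'\ne i$. Choose $h_0\in\mathcal H$ that accepts the whole circle.

The algorithm decodes each sample point on an arc as $\gamma_{N,v}(r,w)$, with $w=(w_1,\dots,w_N)$. It outputs $h_{N,i}$ for the first point and index with $w_i\in E_{z_r}$. If there is none, it outputs $h_0$. This rule has the stated measurability.

Almost surely no wrong index is selected, so the ID risk is zero. The right index is missed with probability at most $2^{-n}$. ∎

## Appendix B. Proof of Lemma 2

Fix an integer $M\ge2n$ with $n^2/M\le\varepsilon/4$. Put $\delta_m=\varepsilon\,2^{-n-6-m}$.

### B.1 Arrays

Enumerate the pairs $(j,k)$ by *positions* $t\in\mathbb N$, and put $\beta_t=2^{-j}$ when $t$ stands for $(j,k)$. A *simple* function on $(W^N)^n$ is one that depends on finitely many positions and takes rational values in $[0,1]$. There are countably many simple functions.

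Let $\Theta=\{0,1\}^{\mathbb N}$ with the fair coin measure $\mu$. An *array* $A$ assigns a clopen set $A(u,i,t)\subseteq\Theta$ to each $u\in[M]$, $i\in[N]$ and $t\in\mathbb N$. Draw independent $\theta_1,\dots,\theta_N\sim\mu$. Let $R^A_u$ be the law of $(w_1,\dots,w_N)$, where

$$
w_i(t)=\mathbf 1[\theta_i\in A(u,i,t)].
$$

Put $R^A=\frac1M\sum_uR^A_u$.

Throughout, $I=(u_1,\dots,u_n)$ denotes a tuple of distinct elements of $[M]$. Write $\mathbb E^A_I$ for expectation under $R^A_{u_1}\otimes\dots\otimes R^A_{u_n}$. A uniform tuple has a repetition with probability at most $n^2/M$. So for $\varphi$ with values in $[0,1]$,

$$
\Big|\int\varphi\,d(R^A)^n-\operatorname{avg}_I\mathbb E^A_I\varphi\Big|\le\frac{\varepsilon}{4}.\tag{1}
$$

A *stem* $p$ is the part of an array on the positions $t<|p|$. A *budget* is a vector $c\in\{1,2,4,\dots\}^N$. Let $Z(p,c)$ be the set of arrays extending $p$ with

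$$
\mu(A(u,i,t))\le c_i\beta_t\qquad\text{for all }u,i\text{ and all }t\ge|p|.
$$

This is a product of nonempty countable discrete spaces, so it is Polish. A *$c$-extension* of $p$ is an initial part $p'\supseteq p$ of a member of $Z(p,c)$. The sets $Z(p',c)$ form a base of $Z(p,c)$.

For bounded Borel $f$, the map $A\mapsto\mathbb E^A_If$ is Borel. Indeed, it is continuous when $f$ depends on finitely many positions, and the monotone class theorem applies. Write

$$
(p,c)\Vdash\|f\|_I\le\delta
$$

if $\mathbb E^A_I|f|\le\delta$ for comeager many $A\in Z(p,c)$. This relation passes to $c$-extensions and obeys the triangle inequality. If $f$ depends only on positions below $|p|$, the relation implies $\mathbb E^A_I|f|\le\delta$ for *every* array extending $p$.

Call a $c$-extension *full* if, at each new position $t$, at least $M-n$ values of $u$ have the default entries. The default for $(u,i,t)$ is $\Theta$ if $c_i\beta_t\ge1$, and $\varnothing$ otherwise. Successive full $c$-extensions form a full $c$-extension.

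### B.2 Two Claims

**Claim 1.** *Let $f_0,f_1,\dots$ be bounded Borel functions with $\inf_l\mathbb E^A_I|f_l|<\delta$ for every $A$. Then every stem $p$ has a full $c$-extension $p'$ such that $(p',c)\Vdash\|f_l\|_I\le\delta$ for some $l$.*

*Proof.* The Borel sets $\{A:\mathbb E^A_I|f_l|\le\delta\}$ cover $Z(p,c)$. One of them is nonmeager, and hence comeager in some $Z(p'',c)$. Membership in it does not depend on the entries with $u\notin I$. So we may reset those entries to their defaults at the new positions of $p''$. The result is $p'$. ∎

**Claim 2.** *Let $c'$ be obtained from $c$ by doubling one coordinate $c_i$. If $(p,c)\Vdash\|f\|_I\le\delta$, then $(p,c')\Vdash\|f\|_I\le2^n\delta$.*

*Proof.* Choose $b$ such that all entries of $p$ depend only on the first $b$ bits of $\theta$. Let $\iota:\Theta\to\Theta$ insert a zero after these bits. Define $\pi A$ by replacing $A(u,i,t)$ with $\iota^{-1}A(u,i,t)$, for this $i$ and all $u,t$. The entries of $p$ are unchanged.

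For clopen $B$ we have

$$
\mu(\iota^{-1}B)\le2\mu(B),\qquad \mu(\iota B)=\mu(B)/2,\qquad \iota^{-1}\iota B=B.
$$

Thus $\pi:Z(p,c)\to Z(p,c')$ is a product of surjections between discrete spaces. It is therefore continuous, open and onto. Preimages of nonmeager Borel sets under such a map are nonmeager.

The law of $\iota(\theta)$ is at most $2\mu$, so $R^{\pi A}_u\le2R^A_u$. Hence $\mathbb E^{\pi A}_I|f|\le2^n\,\mathbb E^A_I|f|$. The Borel set $\{A':\mathbb E^{A'}_I|f|>2^n\delta\}$ thus has a meager preimage, and so it is meager. ∎

### B.3 Reduction to Borel Functions

Let $\mathcal J$ consist of the Borel sets $B\subseteq(W^N)^n$ such that $(p,c)\Vdash\|\mathbf 1_B\|_I\le0$ for all $p,c,I$. This is a $\sigma$-ideal.

If $B\notin\mathcal J$, there are $p,c,I$ and an integer $k\ge1$ such that $\mathbb E^A_I\mathbf 1_B>1/k$ for comeager many $A\in Z(p,c)$. There are countably many choices of $(p,c,I,k)$, and fewer than $k$ disjoint sets can share one. So $\mathcal J$ is ccc.

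By tameness, there is one $B\in\mathcal J$ such that each $\varphi\in\Phi$ agrees off $B$ with a Borel function $\varphi'$ with values in $[0,1]$. Let $\Phi'$ consist of these functions $\varphi'$ and $\mathbf 1_B$.

The Borel functions with values in $[0,1]$ are generated from the simple ones by iterated pointwise limits. So $\Phi'$ lies in a countable set $\mathcal F$, equipped with ordinal ranks, with the following property. Each non-simple $f\in\mathcal F$ is the pointwise limit of a chosen sequence $f^{(l)}\in\mathcal F$ of smaller rank. For simple $f$, put $f^{(l)}=f$. Enumerate $\mathcal F$, with repetitions if needed.

### B.4 Construction of the Hints

Fix a target $i\in[N]$. Let $c^m$ have $i$-th coordinate $2^m$ and all other coordinates $1$. We build increasing stems $p_m$ and increasing finite sets $\mathcal F_m\subseteq\mathcal F$, starting from the empty stem and $\Phi'$. Stage $m=0,1,\dots$ uses only full $c^m$-extensions and has three steps.

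1. Add the $m$-th member of $\mathcal F$ to the current finite set. For each $f$ now in the set and each $I$, use Claim 1 to obtain some $l\ge m$ with $\Vdash\|f-f^{(l)}\|_I\le\delta_m$. The claim applies by bounded convergence. Add these functions $f^{(l)}$ to obtain $\mathcal F_m$.
2. For each $f\in\mathcal F_m$ and each $I$, use Claim 1 to obtain a simple $g_{f,I,m}$ with $\Vdash\|f-g_{f,I,m}\|_I\le\delta_m$. The claim applies because simple functions approximate $f$ in $L^1$ of every law. Take $g_{f,I,m}=f$ if $f$ is simple.
3. Lengthen the stem with default entries until it covers position $m$ and all positions used by these simple functions. Call it $p_m$.

Stage $0$ does not involve $i$, and we perform it identically for all targets. Let $A_i=\bigcup_mp_m$ and $R_i=R^{A_i}$.

The law $R_i$ is a hint for $i$. Its other marginals are quiet, because their budget is always $1$. A position in row $j$ that is fixed at a stage $m\ge j$ has $c^m_i\beta_t\ge1$. By fullness, $w_i(t)=1$ there with probability at least $1-n/M\ge1/2$. Only finitely many positions are fixed before stage $j$, so the $i$-th marginal is loud.

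### B.5 The Approximations Survive in the Limit

The array $A_i$ satisfies no fixed budget, so the relation $\Vdash$ does not apply to it directly. Fix $I$, write $\|f\|=\mathbb E^{A_i}_I|f|$, and drop $I$ from the notation $g_{f,I,m}$. We prove that

$$
\|f-g_{f,m}\|\le2^{n+2}\delta_m\qquad\text{for all }f\in\mathcal F_m.\tag{2}
$$

By Claim 2 and the triangle inequality,

$$
(p_{m+1},c^{m+1})\Vdash\|g_{f,m}-g_{f,m+1}\|_I\le2^n\delta_m+\delta_{m+1}\le2^{n+1}\delta_m.
$$

Both functions depend only on positions below $|p_{m+1}|$, so this bound holds for $A_i$. Hence $g_{f,m}$ converges in $\|\cdot\|$ to some $\hat f$, and $\|\hat f-g_{f,m}\|\le2^{n+2}\delta_m$.

It remains to show that $\|\hat f-f\|=0$, which we do by induction on the rank. This is clear for simple $f$. Otherwise, take $m$ large and let $l\ge m$ be the index chosen for $f$ in Step 1. Steps 1 and 2 give

$$
(p_m,c^m)\Vdash\|g_{f,m}-g_{f^{(l)},m}\|_I\le3\delta_m,
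$$

and again this bound holds for $A_i$. By induction, (2) holds for $f^{(l)}$. Therefore

$$
\|\hat f-f^{(l)}\|\le(2^{n+3}+3)\,\delta_m.
$$

As $m\to\infty$ we have $l\to\infty$, and so $\|f-f^{(l)}\|\to0$. This proves (2).

Since $B\in\mathcal J$, Step 2 gives $\|g_{\mathbf 1_B,0}\|\le\delta_0$. By (2), $\|\mathbf 1_B\|\le(2^{n+2}+1)\delta_0$. For $\varphi\in\Phi$ it follows that

$$
\big|\mathbb E^{A_i}_I\varphi-\mathbb E^{A_i}_Ig_{\varphi',0}\big|\le\|\mathbf 1_B\|+\|\varphi'-g_{\varphi',0}\|\le2^{n+4}\delta_0=\frac\varepsilon4.
$$

The second expectation is determined by $p_0$, so it does not depend on $i$. Averaging over $I$ and using (1), each $\int\varphi\,dR_i^n$ is within $\varepsilon/2$ of a number independent of $i$. ∎

## Appendix C. Proof of Theorem 1

**First**, let $\Pi$ be a prior. Choose $z(j)$ with $\Pi(y(j)>z(j))\le2^{-j}$. By the Borel–Cantelli lemma, almost every domain has $y(j)\le z(j)$ for all large $j$. Apply Lemma 1 with $z_r=z$.

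**Second**, fix $r,n,\psi$, and let $N\ge2$ and $\varepsilon>0$. For $v\in[N]^{n+1}$, define the tame function

$$
\varphi_v(w^1,\dots,w^{n+1})=\psi\big(\gamma_{N,v_1}(r,w^1),\dots,\gamma_{N,v_{n+1}}(r,w^{n+1})\big).
$$

Lemma 2 gives hints $R_i$ and numbers $b(v)\in[0,1]$ with $|\int\varphi_v\,dR_i^{n+1}-b(v)|\le\varepsilon$ for all $i$ and $v$. Let $(P_i,Q_i)\in\mathscr D^*_r$ be the corresponding domains.

Draw $i$ uniformly from $[N]$. Then draw $V_1,\dots,V_{n+1}$ independently and uniformly from $[N]\setminus\{i\}$. We get

$$
\frac1N\sum_i{\rm err}_n(\psi;P_i,Q_i)\ge1-\mathbb E\,b(V_1,\dots,V_{n+1})+\mathbb E\,b(V_1,\dots,V_n,i)-2\varepsilon.
$$

Both tuples are within total variation distance $(n+1)/N$ of the uniform law on $[N]^{n+1}$. So the right side is at least $1-2(n+1)/N-2\varepsilon$. Let $N\to\infty$ and $\varepsilon\to0$. ∎

## Appendix D. Proofs of Theorems 2, 3 and 5

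### D.1 From Closed Sets to Domain Spaces

Let $C\subseteq\mathcal N^2$ be closed, with sections $C_r=\{z:(r,z)\in C\}$. A *selector* for $C$ is a map $r\mapsto z_r\in C_r$ defined for all $r$.

Call $(r,y)$ *admissible* if every $z\in C_r$ satisfies $z(j)>y(j)$ infinitely often. Let $\mathscr D[C]$ consist of the domains of $\mathscr D^*$ whose tag and delay are admissible.

**Lemma 3.** *If some section of $C$ is empty, every tame detector has error at least $1$ on $\mathscr D[C]$. If $C$ has a Borel or analytically measurable selector, then $\mathscr D[C]$ is learnable at the rate $2^{-n}$ by a deterministic algorithm of the same type.*

*Proof.* If $C_r=\varnothing$, then $\mathscr D^*_r\subseteq\mathscr D[C]$, and Theorem 1 applies. The second statement follows from Lemma 1. ∎

Fix a closed set $\mathbf U\subseteq\mathcal N\times\mathcal N^4$ whose sections $\mathbf U_e$ include all closed subsets of $\mathcal N^4$ [3, 22.3]. Define

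$$
C^{e,a}=\{(r,z):(e,a,r,z)\in\mathbf U_e\},\qquad\mathscr D^{e,a}=\mathscr D[C^{e,a}].
$$

We check that this family, indexed by $\mathcal N^2\cong\mathcal N$, is Borel. The pair $(r,y)$ is inadmissible exactly when, for some $m$, there is $z\in C^{e,a}_r$ with $z(j)\le\max\{m,y(j)\}$ for all $j$. For fixed $m$, this is a closed condition on $(e,a,r,y)$. Indeed, along a convergent sequence the witnesses $z$ are bounded in each coordinate, so they have a convergent subsequence. Admissibility is therefore Borel. The map from parameters to domains is Borel and injective, so the family is Borel.

**Lemma 4.** *The set $\Lambda_0$ of pairs $(e,a)$ for which some Borel detector and some $n$ satisfy ${\rm err}_n(\psi;\mathscr D^{e,a})<1$ is $\mathbf\Sigma^1_2$.*

*Proof.* Represent $\psi$ by the Borel set $\{(S,x,u):u<\psi(S,x)\}$ in the Polish space $\mathcal Y=\bigsqcup_n\mathcal X^{n+1}\times[0,1]$. Conversely, every Borel subset of $\mathcal Y$ gives a Borel detector by integrating out $u$. We use two standard facts.

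- There are a co-analytic set of codes and analytic sets $B^+,B^-\subseteq\mathcal N\times\mathcal Y$ with the following properties. For each code $s$, the sections $B^+_s$ and $B^-_s$ are complementary. Every Borel set equals $B^+_s$ for some code $s$ [3, 35.5].
- For analytic $B$, the set $\{(\nu,s,q):\nu(B_s)>q\}$ is analytic [3, 29.26].

The error of the code $s$ is

$$
(P^{n+1}\otimes{\rm Leb})(B^-_s)+(P^n\otimes Q\otimes{\rm Leb})(B^+_s).
$$

So "$s$ is a code with error at most $q$ on every domain of $\mathscr D^{e,a}$" is a co-analytic condition. Quantifying existentially over $s$, $n$ and rational $q<1$ gives $\Lambda_0$. ∎

### D.2 The Diagonal Argument

**Lemma 5.** *Let $\Lambda,L\subseteq\mathcal N^2$ be $\mathbf\Sigma^1_2$. Suppose that $C^{e,a}$ has no empty section whenever $(e,a)\in\Lambda$. Then there is $e_0$ such that, for every $a$:*

1. *If $(e_0,a)\in L$, then $C^{e_0,a}$ has a Borel selector.*
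2. *If $(e_0,a)\notin L$, then $(e_0,a)\notin\Lambda$.*

*Proof.* A *tree* is a nonempty subset of $\mathbb N^{<\mathbb N}$ that is closed under prefixes. It is *well-founded* if it has no infinite branch. Every co-analytic subset of $\mathcal N^3$ is a continuous preimage of the set of well-founded trees [3, 27.1]. So there are continuous tree-valued maps $U$ and $T$ with

$$
(e,a)\in\Lambda\iff\exists r\ \ U(e,a,r)\text{ is well-founded},
$$

$$
(e,a)\in L\iff\exists t\ \ T(e,a,t)\text{ is well-founded}.
$$

A map $f:\mathbb N^{<\mathbb N}\to\mathbb N^{<\mathbb N}$ *embeds* a tree $T$ in a tree $U$ if it sends $T$ into $U$ and preserves proper extension on $T$. We do not require injectivity. Identify $z\in\mathcal N$ with a pair $(t,f)$ by a homeomorphism. The set

$$
\{(e,a,r,(t,f)):f\text{ embeds }T(e,a,t)\text{ in }U(e,a,r)\}
$$

is closed, so it equals $\mathbf U_{e_0}$ for some $e_0$. Fix $a$, and write $C$, $T(t)$ and $U(r)$ for the objects at $(e_0,a)$. Then

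$$
C_r=\{(t,f):f\text{ embeds }T(t)\text{ in }U(r)\}.
$$

**Step 1: no section is empty.** Suppose $C_r=\varnothing$. By hypothesis $(e_0,a)\notin\Lambda$, so $U(r)$ has an infinite branch. Every tree embeds in that branch by matching lengths. Thus $C_r\ne\varnothing$, a contradiction.

**Step 2: the case $(e_0,a)\notin L$.** Every $T(t)$ has an infinite branch. By Step 1, so does every $U(r)$. Hence $(e_0,a)\notin\Lambda$.

**Step 3: the case $(e_0,a)\in L$.** Let $\rho_U(\sigma)$ denote the rank of the node $\sigma$ in a tree $U$, with value $\infty$ on infinite branches. Thus $\rho_U(\sigma)\ge\alpha$ means that $\sigma\in U$ and that, for each $\beta<\alpha$, some child of $\sigma$ has rank at least $\beta$. By induction, this is a Borel condition on $U$ for each countable ordinal $\alpha$.

Choose $t$ such that $T=T(t)$ has the least possible root rank $\alpha$. This ordinal is countable. Embeddings do not decrease ranks, so Step 1 gives $\rho_{U(r)}(\varnothing)\ge\alpha$ for every $r$.

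Put $f_r(\varnothing)=\varnothing$. For a child $\tau\in T$ of $\sigma$, let $f_r(\tau)$ be the first child of $f_r(\sigma)$ whose rank in $U(r)$ is at least $\rho_T(\tau)$. Such a child exists because, inductively,

$$
\rho_{U(r)}(f_r(\sigma))\ge\rho_T(\sigma)>\rho_T(\tau).
$$

Set $f_r=\varnothing$ outside $T$. Then $r\mapsto(t,f_r)$ is a Borel selector. ∎

### D.3 Proof of Theorem 2

By Lemmas 3 and 4, $\Lambda_0$ satisfies the hypothesis of Lemma 5. Apply that lemma to $\Lambda_0$ and $\mathcal N\times L$, and put $\mathscr D_a=\mathscr D^{e_0,a}$. If $a\in L$, there is a Borel selector, and Lemma 3 gives the algorithm. If $a\notin L$, then $(e_0,a)\notin\Lambda_0$, which is the second statement. ∎

### D.4 Proof of Theorem 3

Let $\Lambda$ be the set of $(e,a)$ for which $\mathscr D^{e,a}$ is learnable by an algorithm in $\mathbb A$.

Suppose that $\Lambda$ is $\mathbf\Delta^1_2$. By Lemma 3, we may apply Lemma 5 to $\Lambda$, with $L$ its complement. Fix any $a$. If $(e_0,a)\notin\Lambda$, there is a Borel selector, so $(e_0,a)\in\Lambda$. If $(e_0,a)\in\Lambda$, the second part of Lemma 5 gives $(e_0,a)\notin\Lambda$. Both cases are contradictory.

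Every $\mathbf\Pi^1_2$ set has the form $G=\{a:\forall r\,\exists z\ (a,r,z)\in F\}$ with $F$ closed. Choose $e$ with $\mathbf U_e=\mathcal N\times F$. If $a\notin G$, then $C^{e,a}$ has an empty section. If $a\in G$, all its sections are nonempty, so it has an analytically measurable selector by the Jankov–von Neumann theorem [3, 18.1]. When $\mathbb A$ contains the analytically measurable algorithms, Lemma 3 gives $a\in G\iff(e,a)\in\Lambda$. ∎

### D.5 Proof of Theorem 5

We work on $\mathcal N\times W$, which is Borel isomorphic to $[0,1]$. Let $\mathscr P$ consist of the laws $\delta_r\otimes\lambda$ with $\lambda$ quiet. Let $\mathscr P^{e,a}$ consist of those with $\lambda$ loud and with tag and delay admissible for $C^{e,a}$.

Given a Borel selector, reject $\mathscr P$ when some sample $(r,w)$ has $w\in E_{z_r}$. By Appendix A, this test has level $0$ and power at least $1-2^{-n}$.

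If instead $C^{e,a}_r$ is empty, fix the tag $r$ and view a test as a function of the first components of $n$ points of $W^2$. Lemma 2 with $N=2$ gives a loud law and a quiet law whose rejection probabilities are arbitrarily close. So the two worst-case errors sum to at least $1$.

As in Lemma 4, the pairs $(e,a)$ that admit a Borel test with error sum below $1$ form a $\mathbf\Sigma^1_2$ set. Apply Lemma 5 to this set and $\mathcal N\times L$, and put $\mathscr P_a=\mathscr P^{e_0,a}$. ∎

## Appendix E. Proof of Theorem 4

**First**, assume the continuum hypothesis. Well-order $[0,1]$ by $\prec$ so that each point has countably many predecessors. Given one sample $(s,t)$, reject $\{x_1<-\frac12\}$ if $s\prec t$, and reject $\{x_1>\frac32\}$ otherwise.

In a vertical domain, $s$ takes finitely many values and $t$ is uniform, so $s\prec t$ almost surely. In a horizontal domain, $t\prec s$ almost surely. Both risks are therefore zero almost surely.

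**Second**, assume ${\rm non}<{\rm cov}$. These cardinals are the same for all atomless Borel probability measures on Polish spaces.

**Lemma 6.** *Let $F:[0,1]^M\times[0,1]^M\to[0,1]$. Suppose that each $F(\cdot,v)$ has a Borel majorant with integral at most $\alpha$, and each $F(u,\cdot)$ has a Borel minorant with integral at least $\beta$. Then $\beta\le\alpha$.*

*Proof.* We may take all majorants and minorants to have values in $[0,1]$. Let $Y\subseteq[0,1]^M$ be the union of the rational translates, modulo $1$, of a non-null set of cardinality ${\rm non}$. It meets every Borel set of positive measure.

For each $v\in Y$, the strong law of large numbers for the majorant of $F(\cdot,v)$ fails on a null set of sequences $(u^l)$. Since $|Y|<{\rm cov}$, one sequence avoids all these null sets.

Let $g_l$ be the minorant of $F(u^l,\cdot)$, and let $g=\limsup_k\frac1k\sum_{l=1}^kg_l$. Then $g\le\alpha$ on $Y$, and hence almost everywhere. The reverse Fatou lemma gives $\int g\ge\beta$. ∎

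Suppose an algorithm has error at most $q$ with $n$ samples. Let $\chi(S)$ be the probability that its output rejects $(2,\frac12)$.

In a horizontal domain, $1-\chi$ is the OOD risk, so it has outer expectation at most $q$.

In a vertical domain, consider a half-plane containing $(2,\frac12)$. If it omits $(-1,\frac12)$, its OOD risk is $1$. Otherwise it contains the upper or the lower half of the square, so its ID risk is at least $1/2$. Hence $\chi$ has outer expectation at most $2q$.

For $M\ge n$ and $u,v\in[0,1]^M$, let $F(u,v)$ be the average of

$$
\chi\big((v_{i_1},u_{i_1}),\dots,(v_{i_n},u_{i_n})\big)
$$

over tuples of distinct indices. Fix $v$, and draw $u$ and the tuple uniformly. The resulting sample is within total variation distance $n^2/M$ of an i.i.d. sample from the vertical domain given by $v$. The same holds for fixed $u$ and the horizontal domain.

Lemma 6 therefore gives

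$$
1-q-n^2/M\le2q+n^2/M.
$$

Letting $M\to\infty$ yields $q\ge1/3$. ∎
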